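# Limits of Variational Inference for Bayesian Invariant Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian invariant prediction (BIP; Wu et al., 2025) places a posterior on the set of features whose relationship to an outcome is the same in every environment. Its variational version, BIP-VI, replaces enumeration with stochastic gradients, and its theory was left open. We analyze BIP-VI in a linear Gaussian model whose only features are $p$ independent causes with equal coefficients. Their means and variances are redrawn in each of $E$ environments of $n$ observations. For large $p$, the exact posterior finds every cause once $n$ and $E$ exceed a constant multiple of $p$. In the same range, BIP-VI with small learning rates and a common initial inclusion probability below one half misses a constant fraction of the causes at every iteration, unless $n\gtrsim p^2$ and $E\gtrsim p^3$. If the variances fluctuate by more than an explicit threshold, it fails however large $n$ and $E$ are. Below the threshold, the orders $p^2$ and $p^3$ suffice to recover all but boundedly many causes, with suitable learning rates. We also construct ill-conditioned two-environment models on which no algorithm that sees only finite-precision values of the BIP likelihood ratio improves on enumeration.

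*Keywords:* Invariant Prediction; Lower Bounds; Phase Transition; Variational Inference.

## 1 Introduction

Invariant prediction looks for features given which an outcome has the same conditional distribution in every environment (Peters et al., 2016). With $p$ features there are $2^p$ candidate sets, so a practical method needs both a criterion and a way to search.

Wu et al. (2025) supply both. Their criterion is the posterior of *Bayesian invariant prediction* (BIP), which scores a candidate by the ratio of a pooled likelihood to per-environment likelihoods. They prove that it contracts exponentially, and faster when the environments are more heterogeneous. Their search method is *BIP-VI*, which fits a mean-field approximation by stochastic gradients. Their theorems concern the exact posterior, and they list guarantees for BIP-VI as an open direction.

In this paper we ask how much of the theory can be extended to BIP-VI. We use a model in which the outcome is a noisy sum of independent causes, and every environment perturbs every cause at random. It has no confounding, no spurious features and no collinearity. Its invariant set is unique and well separated from all others. Even so, the exact posterior needs at most order $p^2$ observations in total, while BIP-VI, under the conditions below, needs order $p^5$ or never succeeds.

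Why do the two differ? The likelihood ratio measures how much of the residual variation is due to the environment. Adding one of many missing causes removes variation within and between environments in almost equal proportions, so the score barely moves. The remaining slope is small enough to be overturned by overfitting, by chance correlations among the interventions, or by fluctuating variances.

Our contributions are the following. The first two concern the model above, with $n,E\gtrsim p$, small learning rates and initializations like those of Wu et al.

1. We prove that BIP-VI misses a constant fraction of the causes if it has fewer than order $p^2$ observations per environment or fewer than order $p^3$ environments. It also fails whenever variance heterogeneity exceeds an explicit threshold.
2. We prove a matching guarantee with a polynomial iteration bound. Both exponents and the threshold are therefore sharp.
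3. We show that, in the worst case, changing the variational family or the optimizer cannot remove the exponential cost, as long as the data enter only through finite-precision likelihood ratios.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limitations. The theorems are proved in the Supplementary Material.

### 1.1 Related works

The closest lower bound is that of Gu et al. (2025), who prove that deciding whether a nontrivial invariant set exists is NP-hard with two environments. Zhou et al. (2026) derive hardness of invariant subspace recovery from an assumed hardness of sparse recovery. Our bounds concern restricted classes of algorithms and need no complexity assumption. The main one holds for typical draws from an easy model and is matched by an upper bound.

Other work uses different objectives. Fan et al. (2024) penalize least squares for lack of invariance, and Wang et al. (2024) give an efficient method under additive interventions. X. Zhang et al. (2026) and Feng et al. (2026) develop further optimization methods, and R. Zhang et al. (2026) prove consistency for another Bayesian model. These results do not cover BIP-VI. Fokoué (2026) observes in simulations that adding one true cause can worsen an invariance score and defeat greedy search. We quantify a phenomenon of this kind for BIP.

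BIP-VI uses the U2G gradient estimator of Yin et al. (2020), found independently by Dong et al. (2020). Mean-field inference is known to misbehave in block models and topic models (Mukherjee et al., 2018; Ghorbani et al., 2019).

Our proofs borrow three ideas. Barriers at intermediate overlap with the truth come from Gamarnik and Zadik (2022) and Ben Arous et al. (2020). Splitting a summary of a stochastic gradient path into drift and martingale follows Ben Arous et al. (2021). Hiding one exceptional subset among indistinguishable ones is the classical device for matroid oracle bounds (Jensen and Korte, 1982). For a related impossibility result in ordinary feature selection, see Cover and Van Campenhout (1977).

## 2 Bayesian Invariant Prediction with Independent Causes

### 2.1 Multi-environment data

We observe $n$ independent pairs $(x,y)$ in each of $E$ environments, and write $N=nE$. A selector $z\in\{0,1\}^p$ is *invariant* if the law of $y$ given the selected features $x^z$ does not depend on the environment.

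Fix $\sigma,\tau>0$ and a distribution $\nu$ on a compact subset of $(0,\infty)$, with mean $1$ and variance $\omega^2\ge0$.

**Assumption 1 (Independent causes).** Draw $m_{ej}\sim\mathcal N(0,\tau^2)$ and $v_{ej}\sim\nu$ independently for $e\le E$ and $j\le p$. In environment $e$,
$$
x^{(j)}\sim\mathcal N(m_{ej},v_{ej}),\qquad y=\sum_{j=1}^p x^{(j)}+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),
$$
where $x^{(1)},\dots,x^{(p)},\varepsilon$ are independent.

Almost surely, $z^*=(1,\dots,1)$ is the only invariant selector when $E\geq 2$. We identify $z$ with its set of *omitted* features $S=\{j:z^{(j)}=0\}$, and write $k=|S|$ throughout. Set
$$
\lambda=1+\tau^2,\qquad \gamma=\frac{\sigma^2\tau^2}{1+\tau^2}-\frac{\omega^2}{2}. \tag{1}
$$

### 2.2 Exact posterior inference

We use a uniform prior and linear Gaussian conditionals with intercepts, fitted by maximum likelihood. Let $\hat\sigma^2(S)$ and $\hat\sigma_e^2(S)$ be the residual variances of the pooled and local regressions of $y$ on $x^z$. The BIP posterior $\hat p(z\mid\mathcal D)$ is proportional to the ratio of their likelihoods,
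$$
\hat\Lambda(z)=\exp\{-Nf(S)/2\},\qquad f(S)=\log\hat\sigma^2(S)-\frac1E\sum_{e=1}^E\log\hat\sigma_e^2(S). \tag{2}
$$
The population version of $f(S)$ is
$$
G(k)=\log(\lambda k+\sigma^2)-\mathbb E\log(\sigma^2+v_1+\dots+v_k),
$$
where the $v_j$ are independent draws from $\nu$. In the notation of Wu et al., $G(k)/2$ is the discrepancy $\bar\mu(z)$ between the best local and pooled fits.

**Proposition 1 (Population profile).** We have $G(0)=0$, and $G(k)\ge G_*:=\log\frac{\lambda+\sigma^2}{1+\sigma^2}>0$ for $k\ge1$. Moreover,
$$
G(k)=\log\lambda-\frac\gamma k+O(k^{-2}),\qquad G(k)-G(k-1)=\frac{\gamma}{k^2}+O(k^{-3}).
$$
If $\omega=0$, then $G$ is strictly increasing.

**Proof.** By Jensen's inequality, $G(k)\ge\log\frac{\lambda k+\sigma^2}{k+\sigma^2}$, with equality if $\omega=0$. This lower bound is strictly increasing in $k$.

Let $V=\sigma^2+v_1+\dots+v_{k-1}$. It is bounded below by a multiple of $k$. Its third and fourth central moments are $O(k)$ and $O(k^2)$. Expanding about its mean gives
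$$
\mathbb EV^{-1}=\frac1k+\frac{1-\sigma^2+\omega^2}{k^2}+O(k^{-3}),\qquad \mathbb EV^{-2}=\frac1{k^2}+O(k^{-3}).
$$
Therefore
$$
\mathbb E\log\Big(1+\frac{v_k}V\Big)=\frac1k+\frac{1/2-\sigma^2+\omega^2/2}{k^2}+O(k^{-3}).
$$
The increment of $\log(\lambda k+\sigma^2)$ is $1/k+(1/2-\sigma^2/\lambda)/k^2+O(k^{-3})$. Subtracting gives the increment of $G$. Summing increments and using $G(k)\to\log\lambda$ gives the expansion of $G$. ∎

### 2.3 Variational inference

BIP-VI uses a product distribution $q_\theta$ that omits feature $j$ with probability $\pi_j=\operatorname{sigmoid}(\theta_j)$. Thus $\theta=-\phi$ in the notation of Wu et al. We write $\mathbb E_\theta$ for expectation under $q_\theta$, and $K=\sum_j\pi_j$ for the expected number of omitted causes.

Up to an additive constant, $-2/N$ times the evidence lower bound (ELBO) is
$$
F(\theta)=\mathbb E_\theta f(S)-\frac2N H(\theta),
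$$
where $H$ is the entropy of $q_\theta$. The U2G estimator draws $U$ uniformly from $[0,1]^p$ and forms $S_1=\{j:U_j>1-\pi_j\}$ and $S_2=\{j:U_j<\pi_j\}$. Its $j$th coordinate,
$$
\tfrac12\operatorname{sigmoid}(|\theta_j|)\,\{f(S_1)-f(S_2)\}\,(\mathbf 1_{j\in S_1}-\mathbf 1_{j\in S_2}), \tag{3}
$$
is unbiased for $\partial_j\mathbb E_\theta f$.

At step $t$, BIP-VI averages $M$ independent copies of (3), adds the gradient of $-2H/N$, and takes a descent step with learning rate $r_t$. The entropy gradient is computed exactly, as in the simulations of Wu et al. We allow $M=\infty$, meaning exact gradients.

## 3 Theory

We establish two kinds of limits.

- Section 3.1 locates the boundary between success and failure of BIP-VI under Assumption 1.
- Section 3.2 gives a worst-case bound for all algorithms that only evaluate the likelihood ratio at finite precision.

### 3.1 Main results

Fix $\theta^\circ>0$ and let $\pi^\circ=\operatorname{sigmoid}(\theta^\circ)>1/2$. The positive constants $c,C,C_0$ below depend only on $\sigma,\tau,\nu,\theta^\circ$, and $C_0$ is sufficiently large.

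**Assumption 2 (Sample sizes).** $p\ge C_0$, $n\ge C_0p$ and $E\ge C_0p$.

**Theorem 1 (Exact inference succeeds).** Under Assumptions 1 and 2, the following hold with probability at least $1-C/p$:

- $\hat p(z^*\mid\mathcal D)\ge1-\exp(-cN)$;
- every $q_\theta$ whose ELBO is within $1$ of the supremum has $q_\theta(z^*)\ge1-Cp/N$.

So the mean-field family is adequate here, and any failure is one of optimization. We next specify the optimizer.

**Assumption 3 (Initialization and learning rates).** The starting point may depend on the data and satisfies $\|\theta_0-\theta^\circ\mathbf 1\|_2\le10$. The learning rates are deterministic, with $0\le r_t\le1/C_0$ and $\sum_t r_t^2\le M/(p^2E)$. The run may be finite or infinite.

This covers both initializations in the simulations of Wu et al. for a full-support prior. One sets every inclusion probability to $0.4$. The other uses $0.5$ for ten screened features and $0.1$ for the rest. The condition on the rates covers exact gradients with a constant step, and Robbins–Monro schedules with a small enough prefactor.

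**Theorem 2 (Lower bound for BIP-VI).** Suppose that Assumptions 1–3 hold, together with at least one of
$$
\text{(i) }\gamma<0,\qquad\text{(ii) }n\le cp^2,\qquad\text{(iii) }E\le cp^3 .
$$
Then, with probability at least $1-C/p$, at every iteration at least $cp$ causes have variational inclusion probability below $1/2$. In particular, the mode of $q_{\theta_t}$ is never $z^*$, and $q_{\theta_t}(z^*)\le2^{-cp}$.

The probability is over both the data and the algorithm. Because the conclusion holds at all iterations at once, it also holds for the iterate with the best ELBO.

**Theorem 3 (Matching guarantee).** Suppose that Assumptions 1–3 hold, that $r_t\le p^{-4}$, and that
$$
\gamma>0,\qquad n\ge Cp^2,\qquad E\ge Cp^3 .
$$
Let $t^*$ satisfy $\sum_{t<t^*}r_t\ge p^5$. Then, with probability at least $1-C/p$, for all $t\ge t^*$:

- the expected number of omitted causes satisfies $K\le C$;
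- if $G$ is strictly increasing, as it is when $\omega=0$, then $q_{\theta_t}(z^*)\ge1-C/p$.

For example, $M=1$ and $r_t=p^{-7}/E$ for $p^{12}E$ steps meet the conditions. We have not optimized this polynomial.

The thresholds come from one approximation, which Lemma 2 makes precise. When $k$ is of order $p$,
$$
f(S)\approx\text{constant}-\frac\gamma k-\frac kn+\frac{\mathbf 1_S^\top W\mathbf 1_S}{k},\qquad W=\frac1\lambda\Big(\frac1E\sum_e m_em_e^\top-\tau^2I\Big). \tag{4}
$$

The first varying term is the population signal. It changes by only order $1/p$ over this range of $k$, although the gap between $z^*$ and every other selector is of order one.

The second term comes from overfitting in the local regressions. It rewards omitting features and has size $p/n$. It dominates the signal when $n\ll p^2$.

The third term rewards omitting causes whose shifts happen to cancel. It has size $\sqrt{p/E}$, and dominates the signal when $E\ll p^3$.

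**Heterogeneity can be harmful.** By Jensen's inequality, passing from $\omega=0$ to $\omega>0$ increases $G(k)$ for every $k\ge1$. Every wrong selector becomes less attractive to the exact posterior. However, fluctuations in the residual variance average out when many causes are omitted. Once $\gamma<0$, this reverses the slope of $G$ for large $k$. For example, take $\sigma=1/2$ and $\tau=1$. With constant variances, Theorem 3 gives exact recovery. With variances equally likely to be $0.4$ or $1.6$, we have $\gamma=-0.055$, and Theorem 2 applies however much data are collected.

### 3.2 Other variational families and optimizers

Wu et al. propose richer variational families as a route to improvement. We now drop Assumptions 1–3 and bound what such changes can achieve in the worst case.

A *$Q$-query algorithm with resolution $\rho$* is a randomized procedure that adaptively chooses at most $Q$ selectors and then outputs a selector. For each query it receives $\lfloor\rho^{-1}\log\hat\Lambda(z)\rfloor$, and it has no other access to the data. Given a data-independent start, this includes finite-precision BIP-VI with any variational family and any learning rates. It also includes Metropolis sampling and simulated annealing.

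Recall that the contraction exponent of Wu et al. is $\mu_{\min}=\min_{z\ne z^*}\mu(z)$. Here $\mu(z)=I(y;e\mid x^z)$ is the conditional mutual information, with $e$ uniform over the environments.

**Theorem 4 (Enumeration is optimal in the worst case).** There are absolute constants $c,C>0$ with the following property. Let $1\le s<p$, $n\ge Cp$ and $\rho,\delta>0$. There is a family of Gaussian models with $E=2$, one for each $z^*$ selecting $s$ features, such that:

- in each model $z^*$ is the unique invariant selector, $\mu_{\min}\ge c$, and $\hat p(z^*\mid\mathcal D)\ge1-\exp(-cn)$ with probability at least $1-\exp(-cn)$;
- if $z^*$ is drawn uniformly, every $Q$-query algorithm with resolution $\rho$ outputs $z^*$ with probability at most $(Q+1)/\binom ps+\delta$.

The leading term is the chance that a fixed list of $Q+1$ candidates contains $z^*$. For $s=\lfloor p/2\rfloor$, constant success probability requires order $2^p/\sqrt p$ queries. Unlike the model of Section 2, these models depend on the resolution and have highly collinear features.

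## 4 Discussion and future works

The exact BIP posterior is governed by the gap between the invariant selector and its competitors. BIP-VI is governed by the slope of the score far from that selector. Our results show that these two quantities can differ in order of magnitude, and that added heterogeneity can improve the first while reversing the second. They also suggest a use for future simulations. Those of Wu et al. have at most ten invariant features, whereas the obstruction found here grows with the number of causes.

Theorem 2 is a statement about BIP-VI. The model itself is easy, and ordinary least squares would identify its coefficients. Theorem 3 establishes sharpness within this model and gives no guarantee when some features are effects of the outcome.

Three cases of the model remain open: $\gamma=0$ with large $n$ and $E$, sample sizes below Assumption 2, and learning rates outside Assumption 3. The last includes the large cyclical rates used by Wu et al., which only Theorem 4 covers. It would also be useful to know whether Theorem 4 has a well-conditioned counterpart.

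## References

Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.

Ben Arous, G., Wein, A. S. and Zadik, I. (2020). Free energy wells and overlap gap property in sparse PCA. *COLT*.

Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* 7.

Dong, Z., Mnih, A. and Tucker, G. (2020). DisARM: an antithetic gradient estimator for binary latent variables. *NeurIPS*.

Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *Ann. Statist.* 52.

Feng, Y., Zhou, S., Guo, X. and Kong, L. (2026). Sparse environment-invariant generalized linear model: from statistics to optimization. arXiv:2612.03149.

Fokoué, E. (2026). sHAIL-Causal: a sequential staircase procedure for invariant causal predictor discovery. arXiv:2610.07057.

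Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in variational inference for topic models. *ICML*.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Jensen, P. M. and Korte, B. (1982). Complexity of matroid property algorithms. *SIAM J. Comput.* 11.

Mukherjee, S. S., Sarkar, P., Wang, Y. X. R. and Yan, B. (2018). Mean field for the stochastic blockmodel: optimization landscape and convergence issues. *NeurIPS*.

Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B* 78.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

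Wang, Z., Hu, Y., Bühlmann, P. and Guo, Z. (2024). Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850.

Wu, L., Yin, M., Wang, Y., Cunningham, J. P. and Blei, D. M. (2025). Bayesian invariance modeling of multi-environment data. arXiv:2506.22675.

Yin, M., Ho, N., Yan, B., Qian, X. and Zhou, M. (2020). Probabilistic best subset selection via gradient-based optimization. arXiv:2006.06448.

Zhang, R., Shen, J. and Zhang, Y. (2026). Bayesian environment invariant regression. arXiv:2604.25754.

Zhang, X., Mazumder, R. and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X. and Zhang, R. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

# Supplementary Material

## A Additional Theory and Proofs

**Notation.** Norms are Euclidean or operator norms. Put
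$$
\eta=\sqrt{p/E},\qquad a=p/n,\qquad B=\eta+a+1/p,\qquad \epsilon=\eta+\sqrt a+p^{-1/3}.
$$
The constants $c,C$ may change between lines but do not depend on $C_0$. We choose $C_0$ last, so $\epsilon$ is as small as needed. Note that $p/N\le\epsilon B$ and $E^{-1/2}\le\epsilon B$.

Write $D_jf(S)=f(S)-f(S\setminus\{j\})$, which is zero for $j\notin S$. Direct differentiation gives
$$
\partial_jF(\theta)=(1-\pi_j)\Big(\mathbb E_\theta D_jf+\frac2N\pi_j\theta_j\Big). \tag{5}
$$

We use standard concentration inequalities, including two facts from Vershynin (2018). First, by Bernstein's inequality, an average of $L$ independent centered variables of sub-exponential norm at most $A$ exceeds $CA\sqrt{t/L}$ in absolute value with probability at most $2\exp(-t)$, for $t\le L$. Second, the norm of a $d\times d$ matrix is at most twice the maximum of its bilinear form over a fixed net of $9^d$ unit vectors.

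### A.1 Preliminary lemmas

Assumptions 1 and 2 are in force. Recall $W$ from (4), and let $w_S=\mathbf 1_S^\top W\mathbf 1_S/k$. Let $\hat\Sigma$ be the pooled sample covariance of $(x/\sqrt\lambda,\varepsilon)$.

**Lemma 1.** With probability at least $1-C/p$:

(a) $\|W\|\le C\eta$ and $\max_j|W_{jj}|+|\mathbf 1^\top W\mathbf 1|/p\le C\epsilon\eta$;

(b) $|w_S|\le C\eta\sqrt{(k/p)\log(3p/k)}$ for every nonempty $S$;

(c) some $b\in[-1,1]^p$ satisfies $b^\top\mathbf 1=0$ and $b^\top W\mathbf 1\ge cp\eta$;

(d) $\|\hat\Sigma-I-\operatorname{diag}(W,0)\|\le C\epsilon\eta$.

**Proof.** For a fixed unit vector $u$, the variable $u^\top Wu$ is distributed as $(\tau^2/\lambda)(\chi^2_E/E-1)$. Bernstein's inequality gives (a), using $t=Cp$ on a net and $t=3\log p$ for the remaining $p+1$ forms. It gives (b) with $t=3k\log(3p/k)$ and a union bound over $S$.

For (c), condition on the sums $m_e^\top\mathbf 1$. The projection of $W\mathbf 1$ onto $\mathbf 1^\perp$ is then isotropic Gaussian, with variance $\tau^2\sum_e(m_e^\top\mathbf 1)^2/(\lambda E)^2$. This is at least $c\eta^2$ with probability at least $1-\exp(-cE)$. Set
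$$
b_{2i-1}=-b_{2i}=\operatorname{sign}\{(W\mathbf 1)_{2i-1}-(W\mathbf 1)_{2i}\},
$$
with $b_p=0$ if $p$ is odd. Then $b^\top W\mathbf 1$ is a sum of the absolute values of $\lfloor p/2\rfloor$ independent Gaussians, and (c) follows.

For (d), write each observation as $(m_e/\sqrt\lambda,0)$ plus a noise vector. Given $(m,v)$, the noise vectors are independent centered Gaussians with bounded diagonal covariances. By the net argument, their second-moment matrix is within $C\sqrt{p/N}$ of its conditional mean. On the event in (a), their cross moments with the means also have norm at most $C\sqrt{p/N}$. By Hoeffding's inequality, the conditional mean is within $C\sqrt{(\log p)/E}$ of $\operatorname{diag}(I/\lambda,1)$. The means themselves contribute $\operatorname{diag}(W+\tau^2I/\lambda,0)$. Centering costs the squared norm of the grand mean, which is at most $C\eta^2$. Each error is $O(\epsilon\eta)$, with failure probability $O(1/p)$. ∎

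**Lemma 2.** With probability at least $1-C/p$, there is a number $f_0$ for which $R(S)=f(S)-f_0-G(k)+k/n$ satisfies
$$
|R(S)|+\sum_{j\in S}|D_jR(S)|\le C(\eta+a)\quad\text{for all }S, \tag{6}
$$
$$
|R(S)-w_S|+\sum_{j\in S}\Big|D_jR(S)-\frac{2(W\mathbf 1_S)_j-w_S}{k}\Big|\le C\epsilon B\quad\text{if }k\ge p^{2/3}. \tag{7}
$$

**Proof.** Let $V_e(S)=\sigma^2+\sum_{j\in S}v_{ej}$. Decompose $f=G+h-\zeta-\ell$, where
$$
h=\log\frac{\hat\sigma^2}{\lambda k+\sigma^2},\qquad \zeta=\frac1E\sum_e(\log V_e-\mathbb E\log V_e),\qquad \ell=\frac1E\sum_e\log\frac{\hat\sigma_e^2}{V_e}.
$$
Take $f_0=-\ell(\emptyset)$. We treat the three terms in turn.

**Step 1. The pooled fit.** Let $I+\Delta$ be the Schur complement of $\hat\Sigma$ on the coordinates $S\cup\{p+1\}$. It differs from the corresponding principal block by $O(\eta^2)$. By Lemma 1, $\|\Delta\|\le C\eta$ and $\|\Delta-\operatorname{diag}(W_{SS},0)\|\le C\epsilon\eta$.

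On these coordinates, let $u=(\sqrt\lambda,\dots,\sqrt\lambda,\sigma)/\sqrt{\lambda k+\sigma^2}$. This is a unit vector, and $h(S)=\log(1+u^\top\Delta u)$.

Let $\alpha$ be the common value of $u_j$ for $j\in S$. Then $\alpha^2\le1/k$ and $1-\alpha^2\ge\sigma^2/(\lambda+\sigma^2)$. Adding feature $j$ multiplies $\lambda k+\sigma^2$ by $1-\alpha^2$. It multiplies $\hat\sigma^2$ by $1-\rho_j^2$, where the squared partial correlation is
$$
\rho_j^2=\frac{\{\alpha+(\Delta u)_j\}^2}{(1+\Delta_{jj})(1+u^\top\Delta u)}.
$$
Expanding $D_jh=\log(1-\alpha^2)-\log(1-\rho_j^2)$ gives
$$
D_jh(S)=\frac{2\alpha(\Delta u)_j-\alpha^2(\Delta_{jj}+u^\top\Delta u)}{1-\alpha^2}+O\big((\Delta u)_j^2+\eta^2/k\big).
$$
The remainders sum to $O(\eta^2)$, and $\sum_{j\in S}\alpha|(\Delta u)_j|\le\|\Delta\|$. Hence (6) holds for $h$.

If $k\ge p^{2/3}$, then $k\alpha^2=1+O(1/k)$, and $u$ is within $Ck^{-1/2}\le C\epsilon$ of $(1,\dots,1,0)/\sqrt k$. So, on $S$, the vector $\Delta u$ is within $C\epsilon\eta$ of $W\mathbf 1_S/\sqrt k$. Also $|u^\top\Delta u-w_S|+|\Delta_{jj}|\le C\epsilon\eta$. Cauchy–Schwarz now gives (7) for $h$.

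**Step 2. The variances.** Fix a nonempty $S$ and signs $b\in\{\pm1\}^S$. Both $\zeta(S)$ and $\sum_jb_jD_j\zeta(S)$ are centered functions of $Ek$ independent variables $v_{ei}$. Changing one variable changes either function by at most $C/(Ek)$, because
$$
\frac1{V_e(S)}\le\frac Ck,\qquad \Big|\frac1{V_e(S)}-\frac1{V_e(S\setminus\{j\})}\Big|\le\frac C{k^2}.
$$
McDiarmid's inequality and a union bound over at most $3^p$ pairs $(S,b)$ give
$$
|\zeta(S)|+\sum_{j\in S}|D_j\zeta(S)|\le C\eta/\sqrt k .
$$
This is within the bounds of (6) and (7), and $\zeta(\emptyset)=0$.

**Step 3. The local fits.** Fix $j\in S$ and an environment. Condition on $(m,v)$ and on the included feature columns. The orthogonal complement of these columns and the intercept has dimension $d=n-1-p+k\ge n/2$.

Let $\xi$ be the projection onto this space of the column $(\sum_{i\in S}x^{(i)}+\sigma\varepsilon)/\sqrt{V_e(S)}$. Let $\xi'$ be the projection onto the same space of the corresponding column for $S\setminus\{j\}$. Both are standard Gaussian vectors. Their coordinatewise correlation is $\sqrt{1-\kappa^2}$, where $\kappa^2=v_{ej}/V_e(S)\le\min(1,C/k)$. Since $x^{(j)}$ is independent of $\xi'$,
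$$
D_j\log\frac{\hat\sigma_e^2}{V_e}(S)=\log\frac{\|\xi\|^2}{\|\xi'\|^2}-\log\beta,\qquad\beta\sim\operatorname{Beta}\Big(\frac{d-1}2,\frac12\Big). \tag{8}
$$
The term $-\log\beta$ has mean $1/d+O(d^{-2})$. It exceeds $t$ with probability at most $\exp\{-(d-1)t/2\}$.

The first term of (8) is symmetric. For $t>0$ and $r=\sinh(t)/(2\kappa^2)$,
$$
\begin{aligned}
P\Big(\log\frac{\|\xi\|^2}{\|\xi'\|^2}>2t\Big)&\le\mathbb E\exp\{r(e^{-t}\|\xi\|^2-e^{t}\|\xi'\|^2)\}\\
&=(1+4r\sinh t-4r^2\kappa^2)^{-d/2}=\Big(1+\frac{\sinh^2t}{\kappa^2}\Big)^{-d/2}.
\end{aligned}
$$
This is at most $\exp\{-cd\min(t^2/\kappa^2,t)\}$. Thus (8) has mean $1/n+O(p/n^2)$ and sub-exponential norm at most $C/\sqrt{kn}$.

Bernstein's inequality over environments, with a union bound over $(S,j)$, gives
$$
|D_j\ell(S)-1/n|\le C\eta/\sqrt{kn}+Cp/n^2 .
$$
Sum this over $j\in S$, and also along a chain from $\emptyset$ to $S$. Both $\sum_{j\in S}|D_j\ell(S)-1/n|$ and $|\ell(S)-\ell(\emptyset)-k/n|$ are at most $C(\eta\sqrt a+a^2)$. This is within the bounds of (6) and (7). ∎

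From now on we condition on data for which Lemmas 1 and 2 hold. We subtract the constant $f_0+\log\lambda$ from $F$, and define
$$
\Phi(\pi)=\frac{\pi^\top W\pi-\gamma}{K}-\frac Kn,\qquad\text{so that}\qquad \nabla\Phi=\frac{2W\pi}K-\Big(\frac{\pi^\top W\pi-\gamma}{K^2}+\frac1n\Big)\mathbf 1 .
$$
For $K\ge\delta p$, with $C_\delta$ denoting a constant that also depends on $\delta$,
$$
\|\nabla\Phi\|\le C_\delta B/\sqrt p,\qquad \pi^\top\nabla\Phi=\Phi+2\gamma/K. \tag{9}
$$

**Lemma 3.** Fix $\delta>0$. If $K\ge\delta p$ and $p$ is large enough depending on $\delta$, then
$$
|F(\theta)-\Phi(\pi)|+\sum_j\big|\mathbb E_\theta D_jf-\pi_j\partial_j\Phi(\pi)\big|\le C_\delta\epsilon B .
$$

**Proof.** The event $k<K/2$ has $q_\theta$-probability at most $\exp(-\delta p/8)$. Its contribution is negligible because $\epsilon B\ge p^{-4/3}$. Off this event, Proposition 1 and (7) give
$$
|f(S)-f_0-\log\lambda-\Phi(\mathbf 1_S)|+\sum_{j\in S}|D_jf(S)-\partial_j\Phi(\mathbf 1_S)|\le C_\delta\epsilon B .
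$$

Fix $b\in[-1,1]^p$. The quantities $\Phi(\mathbf 1_S)$ and $\sum_{j\in S}b_j\partial_j\Phi(\mathbf 1_S)$ depend on $S$ through two linear forms, $k$ and $b^\top\mathbf 1_S$, and two quadratic forms, $\mathbf 1_S^\top W\mathbf 1_S$ and $\mathbf 1_S^\top\operatorname{diag}(b)W\mathbf 1_S$.

The linear forms have standard deviation at most $\sqrt p$, and the quadratic forms are bounded by $Cp\eta$. Replacing the linear forms by their means therefore costs at most $C_\delta B/\sqrt p$ in expectation. What remains is affine in the quadratic forms. Their expectations are within $p\max_j|W_{jj}|\le Cp\epsilon\eta$ of their values at $\pi$.

Maximizing over $b$ gives the bound on the sum. The entropy term in $F$ is at most $2p/N$, which gives the bound on $F-\Phi$. ∎

**Lemma 4.** Suppose Assumption 3 holds. Let $\Psi$ be a fixed function whose gradient is $A$-Lipschitz and has norm at most $A$. With probability at least $1-C/p$, for all $t_1\le t_2$,
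$$
F(\theta_{t_2})+\frac12\sum r_t\|\nabla F(\theta_t)\|^2\le F(\theta_{t_1})+CE^{-1/2}, \tag{10}
$$
$$
\|\theta_{t_2}-\theta_{t_1}\|\le\sum r_t\|\nabla F(\theta_t)\|+1, \tag{11}
$$
$$
\Psi(\theta_{t_2})-\Psi(\theta_{t_1})\ge-\sum r_t\langle\nabla\Psi(\theta_t),\nabla F(\theta_t)\rangle-CA, \tag{12}
$$
where the sums run over $t_1\le t<t_2$. On this event every step has length at most $C$.

**Proof.** By (6), $|f-f_0|\le C$. Along a unit vector $u$, the first two derivatives of $\mathbb E_\theta f$ are the covariances of $f$ with $u^\top(\mathbf 1_S-\pi)$ and with its square. Both are bounded, as are the derivatives of $H/N$. Hence $F$, $\nabla F$ and $\nabla^2F$ have norm at most $C$.

Write $\theta_{t+1}=\theta_t-r_t\{\nabla F(\theta_t)+\xi_t\}$. By (3), the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le Cp/M$. So $\sum_tr_t^2\,\mathbb E\|\xi_t\|^2\le C/(pE)$. By the inequalities of Markov and Doob, with probability at least $1-C/p$ we have $\sum_tr_t^2\|\xi_t\|^2\le1/E$, and the martingales
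$$
\sum r_t\xi_t,\qquad\sum r_t\langle\nabla F,\xi_t\rangle,\qquad A^{-1}\sum r_t\langle\nabla\Psi,\xi_t\rangle
$$
stay within $E^{-1/2}$ of zero.

This gives (11) and the bound on the steps. The Taylor remainder for $F$ at step $t$ is at most $Cr_t^2(\|\nabla F\|^2+\|\xi_t\|^2)$. Summing and using $r_t\le1/C_0$ gives (10). Since $F$ is bounded, (10) implies $\sum r_t^2\|\nabla F\|^2\le C$. The same expansion for $\Psi$ then gives (12). ∎

### A.2 Proof of Theorem 1

By Proposition 1 and (6), $f(S)-f(\emptyset)\ge G_*/2$ for every nonempty $S$. By (2), the posterior odds against $z^*$ are at most $2^p\exp(-NG_*/4)\le\exp(-cN)$.

The supremum of the ELBO is at least its value at the point mass on $z^*$, and the entropy is at most $p\log2$. A distribution within $1$ of the supremum therefore satisfies $(NG_*/4)\,q_\theta(S\ne\emptyset)\le p\log2+1$. ∎

### A.3 Proof of Theorem 2

It suffices to assume that $\gamma<0$ or $pB\ge C_1$, for a constant $C_1\ge4$ chosen below. Each of (ii) and (iii) implies the latter when $c$ is small.

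Write $\gamma_\pm=\max(\pm\gamma,0)$ and $\psi^\circ=\theta^\circ+e^{\theta^\circ}-1>0$. Let
$$
\mathcal B=\{\theta:\|\theta-\theta^\circ\mathbf 1\|\le\varrho\sqrt p\},
$$
where $\varrho\le1/4$ is a small constant with $(1+e^{\theta^\circ})\varrho\le\psi^\circ/4$. On $\mathcal B$ we have $\|\pi-\pi^\circ\mathbf 1\|\le\varrho\sqrt p$ and $K\ge p/4$. The constants are chosen in the order $\varrho,c_1,\delta,C_1,\Theta,C_0$. We work on the event of Lemma 4, for the function $\Psi$ of Step 3.

**Step 1. The objective is low outside the starting ball.** We claim that, for a constant $c_1>0$,
$$
F(\theta_t)\le2\gamma_-/p-c_1B\quad\text{whenever }\theta_t\notin\mathcal B. \tag{13}
$$
By Lemma 3, (9) and Lemma 1(a),
$$
F(\theta_0)\le-\frac\gamma{\pi^\circ p}-\pi^\circ a+C\epsilon B\le\frac{2\gamma_-}p-c\Big(a+\frac{\gamma_-}p\Big)+C\epsilon B, \tag{14}
$$
where the second inequality uses $\pi^\circ>1/2$.

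Suppose first that $\eta<B/2$. Then $a+1/p>B/2$, and either hypothesis gives $a+\gamma_-/p\ge cB$. So (10) and (14) imply (13).

Suppose instead that $\eta\ge B/2$. Take $b$ from Lemma 1(c) and let $\theta\in\mathcal B$. The vector $(b_j\pi_j(1-\pi_j))_j$ is within $\varrho\sqrt p$ of $\pi^\circ(1-\pi^\circ)b$. By (5), Lemma 3 and (9),
$$
b^\top\nabla F=\pi^\circ(1-\pi^\circ)\,b^\top\nabla\Phi+O\big((\varrho+\epsilon)\eta\big).
$$
Since $b^\top\mathbf 1=0$, we have $b^\top\nabla\Phi=2b^\top W\pi/K\ge(c-C\varrho)\eta$. For small $\varrho$, it follows that $\|\nabla F\|\ge c\eta/\sqrt p$ throughout $\mathcal B$.

By (11), the sum of $r_t\|\nabla F(\theta_t)\|$ before the first exit from $\mathcal B$ is at least $\varrho\sqrt p-11$. The corresponding sum of $r_t\|\nabla F(\theta_t)\|^2$ is therefore at least $c\eta$. Now (10) and (14) again imply (13).

**Step 2. A barrier keeps $K$ large.** Let $\delta<1/8$ and suppose that $\delta p\le K\le2\delta p$. Then $\theta\notin\mathcal B$, and $k\le3\delta p$ except with $q_\theta$-probability at most $\exp(-2\delta^2p)$. Also $|\pi^\top W\pi-\mathbb E_\theta\mathbf 1_S^\top W\mathbf 1_S|\le p\max_j|W_{jj}|$. Lemma 1(a), Lemma 1(b) and Lemma 3 give
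$$
F(\theta)\ge-\gamma/K-2\delta a-C\eta\sqrt{\delta\log(1/\delta)}-C_\delta\epsilon B .
$$

Choose $\delta$ so that $2\delta+C\sqrt{\delta\log(1/\delta)}\le c_1/4$. Then choose $C_1\ge8\gamma_+/(\delta c_1)$. Under either hypothesis, $\gamma_+/(\delta p)\le c_1B/8$. Hence $F(\theta)\ge2\gamma_-/p-c_1B/2$.

By (13), no iterate lies in this band. A step changes $K$ by at most $C\sqrt p$, so the band cannot be jumped. Thus $K>2\delta p$ at every iteration. Combining (9), (13) and Lemma 3, and using $K\le p$, we obtain
$$
\pi^\top\nabla\Phi(\pi)\le-c_1B/2\quad\text{at every iterate outside }\mathcal B. \tag{15}
$$

**Step 3. Many inclusion probabilities stay below one half.** For a constant $\Theta\ge\max(1,\theta^\circ)$, define
$$
\chi(u)=\min\{1,(\Theta+1-|u|)_+\},\qquad\psi(s)=\int_0^s\chi(u)(1+e^u)\,du,\qquad\Psi(\theta)=\sum_j\psi(\theta_j).
$$
The function $\psi$ is nondecreasing, with $\psi(\theta^\circ)=\psi^\circ$, and its slope to the left of $\theta^\circ$ is at most $1+e^{\theta^\circ}$. By the choice of $\varrho$, we have $\Psi\ge\frac34p\psi^\circ$ on $\mathcal B$.

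Consider an iterate with $\Psi<\frac34p\psi^\circ$. It lies outside $\mathcal B$. We have $\psi\ge-\Theta-2$ everywhere and $\psi\ge e^\Theta$ on $[\Theta,\infty)$. So at most $C\Theta e^{-\Theta}p$ coordinates exceed $\Theta$. Coordinates below $-\Theta$ have $\pi_j\le e^{-\Theta}$. The vector $(\chi(\theta_j)\pi_j)_j$ is therefore within $C\sqrt{\Theta e^{-\Theta}p}$ of $\pi$.

Since $(1+e^{\theta_j})(1-\pi_j)=1$, equations (5) and (9) and Lemma 3 give
$$
\begin{aligned}
\langle\nabla\Psi,\nabla F\rangle&=\sum_j\chi(\theta_j)\Big(\mathbb E_\theta D_jf+\frac2N\pi_j\theta_j\Big)\\
&\le\pi^\top\nabla\Phi+C_\delta B\big(\sqrt{\Theta e^{-\Theta}}+\Theta\epsilon\big).
\end{aligned}
$$
By (15), this is negative when $\Theta$ and then $C_0$ are large.

Apply (12), with $A=C_\Theta\sqrt p$, to each excursion of $\Psi(\theta_t)$ below $\frac34p\psi^\circ$. An excursion starts at most $C_\Theta\sqrt p$ below this level, because steps are bounded. Hence, for all $t$,
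$$
\Psi(\theta_t)\ge\tfrac34p\psi^\circ-C_\Theta\sqrt p\ge\tfrac12p\psi^\circ .
$$
Finally, $\psi\le0$ on $(-\infty,0]$ and $\psi\le\psi(\Theta+1)$ everywhere. So at least $p\psi^\circ/\{2\psi(\Theta+1)\}$ coordinates of $\theta_t$ are positive. These causes have inclusion probability below $1/2$. ∎

### A.4 Proof of Theorem 3

The hypotheses make $p(\eta+a)$ as small a constant as we wish. Let $\Gamma(k)=k\{G(k)-G(k-1)\}$, with $\Gamma(0)=0$. By (6),
$$
\Big|\sum_jD_jf(S)-\Gamma(k)\Big|\le C(\eta+a),\qquad|F(\theta)+\log\lambda-\mathbb E_\theta G|\le C(\eta+a). \tag{16}
$$
Under $q_\theta$, we have $K/2\le k\le2K$ except with probability at most $2\exp(-K/8)$. Since $\gamma>0$, Proposition 1 gives a constant $K_0$ such that, for $K\ge K_0$,
$$
\mathbb E_\theta\Gamma\ge\frac\gamma{4K},\qquad\frac\gamma{4K}\le\log\lambda-\mathbb E_\theta G\le\frac{4\gamma}K. \tag{17}
$$

For the first claim, define the target region to be $\{K\le2K_0\}$. For the second, define it to be $\{q_\theta(S\ne\emptyset)\le1/p\}$. In each case,
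$$
\sum_j\mathbb E_\theta D_jf\ge c/p^2\quad\text{outside the target.} \tag{18}
$$
For the first target this follows from (16) and (17). For the second, strict monotonicity and Proposition 1 give $\Gamma(k)\ge c/k$ for all $k\ge1$. Then (16) gives $\sum_jD_jf(S)\ge c/p$ for every nonempty $S$, while the sum is zero for $S=\emptyset$.

**Step 1. The iterates reach the target.** Now take
$$
\chi(u)=\frac{e^u}{p^{-4}+e^u},\qquad\psi(s)=\int_{-\infty}^s\chi(u)(1+e^u)\,du,\qquad\Psi(\theta)=\sum_j\psi(\theta_j).
$$
Then $\Psi\ge0$, $\Psi(\theta_0)\le Cp\log p$ and $0\le\psi''(u)\le2(1+e^u)$.

We have $|\mathbb E_\theta D_jf|\le C\pi_j$, $\{1-\chi(\theta_j)\}\pi_j\le p^{-4}$ and $\pi_j\theta_j\ge-1$. So (5) and (18) give $\langle\nabla\Psi,\nabla F\rangle\ge cp^{-2}-Cp^{-3}$ outside the target.

The estimator (3) is bounded, and is nonzero with probability at most $2(1-\pi_j)$. The entropy gradient has square at most $C(1-\pi_j)$. So coordinate $j$ moves by at most $Cr_t$, with conditional second moment at most $Cr_t^2(1-\pi_j)$. The expected Taylor remainder for $\Psi$ is thus at most $Cpr_t^2\le Cp^{-3}r_t$. Outside the target,
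$$
\mathbb E[\Psi(\theta_{t+1})\mid\theta_t]\le\Psi(\theta_t)-cr_t/p^2 .
$$
Let $t_1$ be the hitting time of the target. Summing up to $\min(t_1,t^*)$ gives $cp^3P(t_1>t^*)\le Cp\log p$. Hence $t_1\le t^*$ with probability at least $1-C/p$.

**Step 2. The iterates stay close.** By (10) and (16), for all $t\ge t_1$,
$$
\mathbb E_{\theta_t}G\le\mathbb E_{\theta_{t_1}}G+C/p .
$$
For the second target, the right side is at most $C/p$ and the left side is at least $G_*\,q_{\theta_t}(S\ne\emptyset)$. This proves the second claim.

For the first target, a step changes each $\pi_j$ by a factor of at most $2$, so $K_0\le K\le2K_0$ at time $t_1$. By (17), $\log\lambda-\mathbb E_{\theta_t}G\ge\gamma/(16K_0)$ for all $t\ge t_1$. A second use of (17) gives $K\le64K_0$. ∎

### A.5 Proof of Theorem 4

Here we identify a selector with the set of features it includes.

**Step 1. The models.** Give the two environments the shifts $t_e=\pm1$. Let $\varepsilon,\xi_1,\dots,\xi_p$ be independent standard Gaussians. Define latent variables and the outcome by
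$$
u_s=t_e+\varepsilon+\xi_s,\qquad u_{s+1}=t_e+\xi_{s+1},\qquad u_l=\xi_l\ \text{ otherwise},\qquad y=u_{s+1}+\varepsilon .
$$
Their law does not depend on $z^*$.

Let $J=\{1,\dots,s-1,s+1\}$. Choose a $p\times p$ matrix $A$ whose rows in $z^*$ vanish outside $J$. We require $A_{z^*,J}$ to be invertible, and also $A_{z,\{1,\dots,m\}}$ for every $z\ne z^*$ of size $m\geq 1$.

A generic matrix with this zero pattern has both properties. Indeed, for $z\ne z^*$ we have $|z\cap z^*|\le|J\cap\{1,\dots,m\}|$ in each of the cases $m<s$, $m=s$ and $m>s$. So the free entries of each block contain a perfect matching, and its determinant is a nonzero polynomial.

For a small $\kappa>0$, define the features by
$$
x^{(j)}=\sum_{l=1}^pA_{jl}\,\kappa^l u_l .
$$
The vector $x^{z^*}$ is an invertible linear image of $u_J$. Hence $y\mid x^{z^*}\sim\mathcal N(u_{s+1},1)$ in both environments, and $z^*$ is invariant. For $z\ne z^*$ of size $m$,
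$$
\operatorname{diag}(\kappa^{-1},\dots,\kappa^{-m})\,A_{z,\{1,\dots,m\}}^{-1}\,x^z=u_{1:m}+O(\kappa)\,u_{m+1:p}, \tag{19}
$$
where $O(\kappa)$ denotes a deterministic matrix. Neither $\mu(z)$ nor $\hat\Lambda(z)$ changes under an invertible linear map of $x^z$.

**Step 2. The exact posterior succeeds.** We have $\mu(z)=I(x^z,y;e)-I(x^z;e)$. Both terms are Jensen–Shannon divergences, which are continuous in total variation. By (19), $\mu(z)\to I(y;e\mid u_{1:m})$ as $\kappa\to0$.

This limit takes one of three values, according as $m<s$, $m=s$ or $m>s$. The conditional means of $y$ in these cases are
$$
t_e,\qquad(u_s+t_e)/2,\qquad u_{s+1}+(u_s-t_e)/2 .
$$
Each depends on $e$, so all three values are positive absolute constants. Hence $\mu_{\min}\ge c$ for small $\kappa$.

The population version of $-N^{-1}\log\hat\Lambda(z)$ is zero at $z^*$. Elsewhere it is at least $\mu(z)$, because the local Gaussian models are correct and no Gaussian conditional has higher expected log-likelihood than the true pooled conditional.

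Fix a small absolute constant $c'$. If $n\ge Cp$, then with probability at least $1-\exp(-cn)$ the empirical second-moment matrices of $(1,u,y)$ in both environments lie within factors $1\pm c'$ of their expectations. Every residual variance is the minimum of the corresponding quadratic form over an affine set. All residual variances therefore lie within the same factors of their population values. Thus $\hat\Lambda(z)/\hat\Lambda(z^*)\le\exp(-cn)$ for all $z\ne z^*$. Summing over $2^p$ selectors proves the first claim.

**Step 3. Queries reveal nothing until they hit $z^*$.** Generate all the models from one latent sample. Let $\hat\Lambda_m$ be the likelihood ratio computed with features $u_{1:m}$. By (19), almost surely $\hat\Lambda(z)\to\hat\Lambda_{|z|}$ as $\kappa\to0$, for all $z^*$ and all $z\ne z^*$.

The square of $\hat\Lambda_m$ is a nonconstant rational function of a sample with a density. Its law therefore has no atoms, and $\log\hat\Lambda_m$ almost surely avoids the grid $\rho\mathbb Z$. There are finitely many pairs $(z^*,z)$. So, for small enough $\kappa$, with probability at least $1-\delta$,
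$$
\lfloor\rho^{-1}\log\hat\Lambda(z)\rfloor=\lfloor\rho^{-1}\log\hat\Lambda_{|z|}\rfloor\quad\text{for all }z^*\text{ and all }z\ne z^*. \tag{20}
$$

Fix a latent sample satisfying (20), and fix the algorithm's random seed. Run the algorithm with the right side of (20) as the answer to every query. Its queries and output form a list of at most $Q+1$ selectors, which does not depend on $z^*$. If $z^*$ is not on the list, the actual run is identical to this one and its output is wrong. A uniform $z^*$ is on the list with probability at most $(Q+1)/\binom ps$. ∎
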